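# A Short Convergence Proof for Generalized Schwarz Algorithms for Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou, Zeng and Tang showed that, under an overlap condition, their additive and multiplicative generalized Schwarz algorithms converge for finite element obstacle problems with a symmetric coercive bilinear form. We give one short proof for both algorithms and any number of subdomains, under the same condition. Exchanging nodal values between the local solutions and the global solution bounds the error by the size of the corrections, and these tend to zero because the energy decreases. No compactness argument is needed.

**Keywords**—Obstacle problems, Generalized Schwarz algorithms, Robin conditions, Error bounds, Convergence.

## 1. INTRODUCTION

The alternating method of Schwarz began as a tool in existence theory and is now a standard way to solve discretized elliptic problems, see [1] for its history.

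Its use for variational inequalities goes back to Lions [2]. Convergence rates have been obtained from stable decompositions compatible with the constraints, cf. [3–7]. Zhou, Zeng and Tang [8] coupled the subproblems of a discrete obstacle problem by Robin conditions, and proved that the resulting algorithms converge under an overlap condition. Related algorithms were studied in [9,10]; we have not examined the proofs in those two papers.

The proof in [8] first shows that the problem is equivalent to a variational inequality over a sum of convex sets. It then extracts convergent subsequences, identifies their limits by a separate argument for each algorithm, and passes to the limit in subproblems whose constraint sets move with the iterates. For more than two subdomains the proof is only indicated. The familiar short proof for pointwise relaxation also goes through boundedness, limit points and their optimality conditions, see [11] and, for a recent version, [12, Proposition 2].

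Our purpose is to prove all the convergence theorems of [8], namely Theorems 3, 4 and 6, without any of these steps. After a short lemma about the mesh, we insert two test functions into each subproblem and one per subdomain into the global problem. The argument also gives an a posteriori error bound.

The ingredients have well-known ancestors. The energy estimate (9) is classical for relaxation and Schwarz methods, and splitting a function by its nodal values is standard and occurs in [8]. Sign inequalities like (8) underlie uniqueness and error bounds for complementarity problems with a P-matrix [13,14]. Combining descent with an error bound is the approach of Luo and Tseng [15]. Our contribution is to apply the sign inequality directly to the local solutions, at the nodes which the Robin conditions do not involve. No result of these papers is used in the proof.

Section 2 states the problem and the algorithms, and Section 3 contains the whole proof. Section 4 gives two examples concerning the overlap condition.

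## 2. OBSTACLE PROBLEM AND GENERALIZED SCHWARZ ALGORITHMS

The setting is that of [8]. Let $\Omega\subset\mathbb R^d$, $d=1,2$, be a bounded convex polygonal domain, let $f\in L^2(\Omega)$, and let $a(\cdot,\cdot)$ be a symmetric, continuous and coercive bilinear form on $H_0^1(\Omega)$. Write
$$
\|v\|=a(v,v)^{1/2},\qquad J(v)=\tfrac12\|v\|^2-(f,v).
$$
The energy $J$ is convex and bounded below.

Let $V^h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on a triangulation of $\Omega$. For given obstacles $\phi$ and $\psi$, let
$$
K^h=\{v\in V^h:\ \phi\le v\le\psi\ \text{ at all nodes}\},
$$
and suppose that this set is nonempty. The discrete obstacle problem asks for $u_h\in K^h$ with
$$
a(u_h,v-u_h)\ge (f,v-u_h),\qquad \forall v\in K^h. \tag{1}
$$

Let $\Omega=\Omega_1\cup\dots\cup\Omega_m$, where the subdomains are open and no element crosses their boundaries. Thus an element which meets $\Omega_i$ lies in $\overline\Omega_i$. Denote by $\Gamma_i$ the set of nodes on $\partial\Omega_i\setminus\partial\Omega$. For $0<\theta_i\le1$, the Robin data are
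$$
g_i(v)(q)=\theta_i v(q)+(1-\theta_i)\frac{\partial v}{\partial n_i}(q),\qquad q\in\Gamma_i. \tag{2}
$$
The outer normal derivative is a difference quotient, averaged for $d=2$ over the two interface edges at $q$. We use only that $g_i(v)(q)$ is linear in $v$ and is determined by $v$ on the elements containing $q$.

The corrections allowed on $\Omega_i$ form the linear space
$$
W_i=\{w\in V^h:\ w=0\text{ at the nodes outside }\overline\Omega_i,\quad g_i(w)=0\text{ on }\Gamma_i\}.
$$
Given $z^{n,i}\in K^h$, put
$$
K_i^n=K^h\cap(z^{n,i}+W_i). \tag{3}
$$
This set consists of the admissible functions with the same exterior nodal values and Robin data as $z^{n,i}$. The $i$th subproblem asks for $u^{n,i}\in K_i^n$ with
$$
a(u^{n,i},v-u^{n,i})\ge(f,v-u^{n,i}),\qquad\forall v\in K_i^n. \tag{4}
$$
Problems (1) and (4) are posed on nonempty closed convex sets, so they are uniquely solvable by the projection theorem.

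**Algorithm AGSA (additive).**

Step 1. Choose $u^0\in K^h$ and positive weights $\omega_1,\dots,\omega_m$ with sum $1$. Set $n=0$.

Step 2. For each $i$, solve (4) with $z^{n,i}=u^n$.

Step 3. Set $u^{n+1}=\sum_i\omega_iu^{n,i}$, increase $n$ by one, and return to Step 2.

**Algorithm MGSA (multiplicative).**

Step 1. Choose $u^0\in K^h$. Set $n=0$.

Step 2. Put $u^{n,0}=u^n$. For $i=1,\dots,m$ in turn, solve (4) with $z^{n,i}=u^{n,i-1}$.

Step 3. Set $u^{n+1}=u^{n,m}$, increase $n$ by one, and return to Step 2.

**Remark 1.** These are Algorithms AGSA2 and MGSA2 of [8], and for $m=2$ they are AGSA1 and MGSA1. All iterates lie in the convex set $K^h$.

## 3. CONVERGENCE THEOREM

Let $\Gamma_i'$ be the set of nodes in $\Omega_i$ which share an element with a node of $\Gamma_i$. The overlap condition of [8] reads as follows.

**Condition B.** The sets $\Gamma_i\cup\Gamma_i'$ and $\Gamma_j\cup\Gamma_j'$ are disjoint whenever $i\ne j$ and $\Omega_i$ meets $\Omega_j$.

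**Remark 2.** For $m=2$ this is Condition A of [8]. The theorems there do not repeat these conditions in their statements, but are derived from lemmas which assume them. The first example in Section 4 shows that the assumption cannot be omitted.

**Lemma 1.** *Under Condition B, every node $p\in\Omega$ lies in $\Omega_i\setminus\Gamma_i'$ for some $i$.*

**Proof.** Choose $i$ with $p\in\Omega_i$. We may suppose that $p\in\Gamma_i'$, so $p$ shares an element with some $q\in\Gamma_i$. Choose $j$ with $q\in\Omega_j$. Since $q\in\partial\Omega_i$ and the subdomains are open, $j\neq i$ and $\Omega_j$ meets $\Omega_i$. Condition B gives $p\notin\Gamma_j\cup\Gamma_j'$. The shared element meets $\Omega_j$, so $p\in\overline\Omega_j$. Hence $p\in\Omega_j\setminus\Gamma_j'$. ∎

Assign each node $p\in\Omega$ to one index $i$ with $p\in\Omega_i\setminus\Gamma_i'$. For $v\in V^h$, let $R_iv\in V^h$ equal $v$ at the nodes assigned to $i$ and zero at all other nodes. Then $R_iv$ vanishes on every element with a vertex in $\Gamma_i$, so its Robin data on $\Gamma_i$ are zero. Thus
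$$
R_iv\in W_i,\qquad \sum_{i=1}^m R_iv=v. \tag{5}
$$
Let $C=\sum_i\|R_i\|$, the operator norms being taken on the finite-dimensional space $(V^h,\|\cdot\|)$. This constant does not depend on $f$, the obstacles, $u^0$, or the parameters $\theta_i$ and $\omega_i$.

**Theorem 2.** *Suppose that Condition B holds. For every $u^0\in K^h$, the iterates $u^n$ of Algorithm AGSA or MGSA converge to $u_h$. Moreover,*
$$
\|u^n-u_h\|\le(2C+1)\,\delta_n,\qquad\text{where }\ \delta_n=\max_i\|u^{n,i}-u^n\|. \tag{6}
$$

**Proof.** We first prove (6). Put $e=u^n-u_h$ and $e_i=u^{n,i}-u_h$. Exchanging the values of $u^{n,i}$ and $u_h$ at the nodes assigned to $i$ produces the functions
$$
u^{n,i}-R_ie_i\qquad\text{and}\qquad u_h+R_ie_i. \tag{7}
$$
Both lie in $K^h$, because the obstacles are imposed node by node. By (3) and (5), the first lies in $K_i^n$. Inserting the first into (4) and the second into (1) gives $a(u^{n,i},R_ie_i)\le(f,R_ie_i)\le a(u_h,R_ie_i)$. Therefore
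$$
a(e_i,R_ie_i)\le0. \tag{8}
$$
Since $\|e\|^2=\sum_i a(e,R_ie)$ and $\|e-e_i\|\le\delta_n$, it follows that
$$
\begin{aligned}
\|e\|^2&\le\sum_i\big[a(e,R_ie)-a(e_i,R_ie_i)\big]\\
&=\sum_i\big[a(e-e_i,R_ie)+a(e_i,R_i(e-e_i))\big]\le C\delta_n\big(2\|e\|+\delta_n\big).
\end{aligned}
$$
Thus $(\|e\|-C\delta_n)^2\le (C^2+C)\delta_n^2\le(C+1)^2\delta_n^2$, which gives (6).

It remains to show that $\delta_n\to0$. Let $d^{n,i}=z^{n,i}-u^{n,i}$. By (4) with $v=z^{n,i}$,
$$
J(z^{n,i})-J(u^{n,i})=a(u^{n,i},d^{n,i})-(f,d^{n,i})+\tfrac12\|d^{n,i}\|^2\ge\tfrac12\|d^{n,i}\|^2. \tag{9}
$$
Multiply by $\omega_i$ and sum over $i$, taking $\omega_i=1$ for MGSA. By the convexity of $J$ for AGSA, and by telescoping for MGSA,
$$
J(u^n)-J(u^{n+1})\ge\tfrac12\sum_i\omega_i\|d^{n,i}\|^2 .
$$
As $J$ is bounded below, $d^{n,i}\to0$ for each $i$. Finally, $u^n-u^{n,i}$ equals $d^{n,i}$ for AGSA and $d^{n,1}+\dots+d^{n,i}$ for MGSA. Hence $\delta_n\to0$. ∎

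## 4. EXAMPLES

The first example shows that convergence can fail if the overlap condition is dropped. Take $\Omega=(0,3)$ with nodes $0,1,2,3$, and let
$$
a(u,v)=\int_0^3u'v'\,dx,\qquad f=4-3x,\qquad\phi=0,\qquad\psi=1.
$$
Let $\Omega_1=(0,2)$, $\Omega_2=(1,3)$ and $\theta_1=\theta_2=1/2$. With the difference quotients in (2) taken inside the subdomains, the Robin data are $v(2)-v(1)/2$ and $v(1)-v(2)/2$. If $b_1,b_2$ are the nodal basis functions, then $W_1$ is spanned by $2b_1+b_2$ and $W_2$ by $b_1+2b_2$.

Since $(f,b_1)=1$ and $(f,b_2)=-2$, we have $(f,v)\le0$ on both sets $K^h\cap W_i$. Both algorithms, started at $u^0=0$, therefore stay at $0$. But $0$ does not solve (1), as the test function $v=b_1$ shows.

The second example shows that the proof reaches beyond Condition B, which was used only through the conclusion of Lemma 1. Partition the elements into $m$ groups. Enlarge each group twice, each time adding all elements which touch it, and let $\Omega_i$ be the interior of the resulting union.

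If a node $p\in\Omega$ belongs to an element of the original $i$th group, then $p$ and all its neighbours lie in $\Omega_i\cup\partial\Omega$. Hence $p\in\Omega_i\setminus\Gamma_i'$, and the conclusions of Theorem 2 hold for this decomposition. The interfaces of overlapping subdomains may cross here, as they do for a $2\times2$ array of overlapping squares, a case which Condition B excludes.
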